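# Sparse Legendre Expansions from Fewer than 2M Derivative Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Legendre expansion $f$ with $M$ terms and degree at most $N$ is known to be computable from the $2M$ values $f^{(i)}(1)$, $i<2M$. We determine, to leading order, how many of these values are needed to list all matching expansions in quasi-polynomial time, when the values are exact rational numbers. For every fixed $\varepsilon>0$, the first $(1+\varepsilon)M$ values suffice, with time quasi-polynomial in $N$. Polynomial time is achieved with $2M-cM/\log N$ values. In the other direction, for $N\ge M^2$ and $M\ge16$, at least $N^{M/4}$ expansions can share their first $M+\lfloor\sqrt M/4\rfloor$ values. Deciding whether $M+1$ values can be matched is NP-complete. Under the exponential time hypothesis there is a $\delta>0$ such that not even one match for $M+\lfloor M^\delta\rfloor$ values can be found in quasi-polynomial time.

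*Key words:* Legendre polynomials, sparse interpolation, Prony's method, list decoding, lower bounds.

## 1. Introduction

Deterministic methods for sparse interpolation usually spend two samples on each term, one for its index and one for its coefficient. For a Legendre expansion

$$f(t)=\sum_{j=1}^M c_jP_{e_j}(t),\qquad 0\le e_1<\dots<e_M\le N,\quad c_j\neq0, \tag{1.1}$$

this count is attained in (Peter, Plonka & Roşca, 2013), where Prony's method is applied to $f(1),\dots,f^{(2M-1)}(1)$. Related methods for eigenfunction expansions are given in (Werther, 1993; Peter & Plonka, 2013; Stampfer & Plonka, 2020).

The indices in (1.1) are integers, however, and for almost all coefficients $M+1$ values already determine $f$. For exceptional coefficients even $2M-1$ values do not. It is therefore natural to ask for the *list* of all expansions (1.1) with prescribed values $f^{(i)}(1)$, $i<L$. How small can $L$ be if this list is to be computed efficiently?

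This is a decoding problem for a Reed–Solomon code over $\mathbb Q$. Its nodes $e(e+1)/2$ are dictated by the basis and cannot be designed. Guessing an index saves one value, at the cost of a factor $N$ in time. The decoder of (Guruswami & Sudan, 1999) saves about $M^2/N$ values. Recently, Reed–Solomon codes of constant rate over large prime fields have been decoded up to capacity (Brakensiek et al., 2026; see also Jeronimo, 2026). This corresponds to $L=M+\delta N$ with a constant $\delta>0$. In the sparse case $M=o(N)$, none of these results improves on the factor 2 efficiently.

Hardness of decoding was shown for $L=M+1$ in (Guruswami & Vardy, 2005), and for larger $L$ in (Gandikota et al., 2018; Wan & Zhang, 2026). Those reductions choose the nodes, so they do not apply to (1.1).

We show that, for exact rational data, the factor 2 can be lowered to any constant greater than 1. With $L\ge(1+\varepsilon)M$, the list can be computed in time quasi-polynomial in $N$, for all indices and all coefficients (Theorem 8). A saving of $cM/\log N$ values is possible in polynomial time (Theorem 9). Both algorithms work for every set of integer nodes of polynomial size.

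The leading term $M$ cannot be improved. At $L=M+\lfloor\sqrt M/4\rfloor$ the list can be exponentially long when $N\ge M^2$ (Theorem 2). Closer to $M$, finding a single entry is hard under standard complexity assumptions (Theorem 3).

The algorithms reduce the problem modulo many primes only slightly larger than $M$. This collapses the $N+1$ nodes to few enough points for decoding, and a sieve recombines the partial answers.

Several ingredients are borrowed. The passage from annihilating polynomials to rational interpolation is the idea of (Wu, 2008). Section 5 extends the hidden-derivative interpolation of (Brakensiek et al., 2026) from polynomials to rational functions. Reduction of indices modulo small primes is common in sparse interpolation (Garg & Schost, 2009), and we count as in the larger sieve (Gallagher, 1971). Pruning a list by sampling goes back to (Kopparty et al., 2023).

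## 2. Derivative values and moments

Throughout, $N\ge4$ and $\log$ has base 2. Running times count bit operations, and $\sigma$ is the bit length of the given values.

By (Peter, Plonka & Roşca, 2013, Section 3),

$$P_e^{(i)}(1)=\frac1{i!}\prod_{l=0}^{i-1}\Big(z-\frac{l(l+1)}2\Big),\qquad z=\frac{e(e+1)}2 .$$

The right-hand side has degree $i$ in $z$. Hence an invertible triangular transformation turns the values $f^{(i)}(1)$, $i<L$, into the moments $b_i=\sum_jc_jz_j^i$, $i<L$, where $z_j=e_j(e_j+1)/2$.

We write $L=M+k$ with $k\ge1$ and consider a more general problem. Let $H\ge4$, $M\le H+1$ and $b_0,\dots,b_{L-1}\in\mathbb Q$. An $M$-element set $S\subseteq\{0,\dots,H\}$ is a *solution* if

$$b_i=\sum_{z\in S}c_zz^i\quad(0\le i<L)\qquad\text{for some }c_z\ne0 .$$

Linear algebra decides whether a given set is a solution, and yields its unique coefficients. For (1.1) we take $H=N^2$ and keep the solutions that consist of numbers $e(e+1)/2$ with $e\le N$.

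Define the linear functional $\ell$ by $\ell(X^i)=b_i$, and put

$$\Lambda_S=\prod_{z\in S}(X-z),\qquad V=\{\Lambda\in\mathbb Q[X]:\ \deg\Lambda\le M,\ \ell(X^i\Lambda)=0\text{ for }0\le i<k\}.$$

**Lemma 1.** *Let $S$ be a solution.*

*(i) We have $\Lambda_S\in V$. If $k\le M$, then $\dim V=M-k+1$.*

*(ii) If $k\ge M$, then $S$ is the only solution and can be found in time polynomial in $H$ and $\sigma$.*

*(iii) If $T\subseteq S$, then $S\setminus T$ is a solution for the moments $\ell(X^i\Lambda_T)$, $i<L-|T|$, with the same $k$.*

**Proof.** We have $\ell(X^i\Lambda)=\sum_{z\in S}c_z\Lambda(z)z^i$ whenever the left-hand side is defined. This gives (iii) and $\Lambda_S\in V$. The values $\Lambda(z)$, $z\in S$, can be prescribed freely, so the equations defining $V$ have rank $\min(k,M)$. This gives (i). For $k\ge M$ it shows that $\Lambda_S$ spans $V$, which is Prony's method. □

## 3. Lower bounds for the number of values

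In this section we use the nodes $w_j=8z_j+1=(2e_j+1)^2$. Prescribing the first $L$ derivative values is equivalent to prescribing $m_i=\sum_jc_jw_j^i$ for $i<L$.

Let $\Omega=\prod_j(X-w_j)$, and let $h_i$ be the complete homogeneous symmetric polynomial of degree $i$ in the $w_j$, with $h_i=0$ for $i<0$. The divided differences of $X^i$ and of $1/X$ are

$$\sum_j\frac{w_j^i}{\Omega'(w_j)}=h_{i-M+1}\quad(i\ge0),\qquad \sum_j\frac1{w_j\Omega'(w_j)}=\frac{(-1)^{M+1}}{w_1\cdots w_M}. \tag{3.1}$$

For $i\geq 0$, the number $h_i$ is a positive integer not exceeding $(M(2N+1)^2)^i$. Our first bound is the pigeonhole argument from the Prouhet–Tarry–Escott problem (Wright, 1935).

**Theorem 2.** *Let $N\ge M^2$ and $1\le k\le\sqrt M/4$. There are rational values $f^{(i)}(1)$, $i<M+k$, of bit length polynomial in $M$ and $\log N$, that are shared by at least $N^{M/4}$ expansions (1.1).*

**Proof.** For each of the $\binom{N+1}M\ge N^{M/2}$ index sets, take $c_j=1/\Omega'(w_j)$. By (3.1), the first $M+k$ moments depend only on $(h_1,\dots,h_k)$. Since $M\geq16$, we have $M(2N+1)^2\le N^3$. So this vector takes at most $N^{3k(k+1)/2}\le N^{3k^2}\le N^{M/4}$ values. □

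A long list does not by itself make it hard to find one entry. For that purpose, let $n$ be a positive odd integer and consider the data

$$m_0=(-1)^{M+1}/n^2,\qquad m_1=\dots=m_{M-1}=0,\qquad m_M=1. \tag{3.2}$$

For given indices, the last $M$ equations form a regular Vandermonde system, and by (3.1) they force $c_j=1/(w_j\Omega'(w_j))$. The first equation then holds if and only if

$$(2e_1+1)\cdots(2e_M+1)=n. \tag{3.3}$$

In that case the subsequent moments are $m_{M+i}=h_i$.

We use the exponential time hypothesis in the following form: 3-SAT in $\nu$ variables cannot be decided deterministically in time $2^{o(\nu)}$.

**Theorem 3.** *(i) Deciding whether $M+1$ rational values $f^{(i)}(1)$, $i\le M$, belong to an expansion (1.1) is NP-complete, even if $N$ is written in unary.*

*(ii) Under the exponential time hypothesis, there is a $\delta>0$ with the following property. No deterministic algorithm, given $M$, $N$ and the first $M+\lfloor M^\delta\rfloor$ values of an expansion (1.1), always finds a matching expansion in time $2^{N^\delta}\sigma^{O(1)}$.*

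**Proof.** (i) The index set is a certificate, so the problem is in NP. We reduce from 3-Partition. Here positive integers $a_1,\dots,a_{3M}\le R$ with sum $MR$ are to be split into triples of sum $R$. This is NP-complete for unary input (Garey & Johnson, 1979). We use the folklore device of encoding summands by the sizes of primes.

Put $\rho=1+1/(4R)$ and $Y=C_0(MR)^3$, with a large absolute constant $C_0$. Choose distinct primes

$$q_i\in[\,Y\rho^{4a_i},\,Y\rho^{4a_i+1}).$$

Each interval starts at some $x\in[Y,3Y]$ and has length at least $Y/(4R)>x^{2/3}$. The number of primes in $(x,x+x^{2/3}]$ is asymptotic to $x^{2/3}/\ln x$ (Huxley, 1972). Hence each interval contains at least $3M$ primes, and the $q_i$ can be found in polynomial time.

Let $n=\prod q_i$, $\Gamma=Y^3\rho^{4R+3}$ and $N=\lfloor(\Gamma-1)/2\rfloor$. A product of four of the $q_i$ is at least $Y^4>\Gamma$. A product of three is at most $\Gamma$ exactly when the corresponding $a_i$ have sum at most $R$. So in any solution of (3.3) with $e_j\le N$, every factor consists of exactly three primes, and every triple has sum exactly $R$. Conversely, a 3-partition gives $M$ distinct factors that are at most $\Gamma$. Thus (3.2) can be matched if and only if a 3-partition exists.

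(ii) By (i), a 3-SAT formula in $\nu$ variables reduces to data (3.2) with $M\le N\le\nu^C$, for an absolute constant $C$ and large $\nu$. Let $k=\lfloor M^\delta\rfloor$. There are at most $(M(2N+1)^2)^{k^2}$ possibilities for $(h_1,\dots,h_{k-1})$. Append each of them to (3.2), run the supposed algorithm up to its time bound, and check the output. This decides the formula in time $2^{O(N^{2\delta}\log N)}\nu^{O(1)}$, which is $2^{o(\nu)}$ for $\delta<1/(2C)$. □

## 4. Reduction modulo small primes

We return to the moment problem and assume that $r=M-k\ge1$ and $\dim V=r+1$.

Reducing the moments modulo a prime $p$ can lose almost everything, since most coefficients $c_z$ may be divisible by $p$. We reduce the lattice $V\cap\mathbb Z[X]$ instead. Its reduction is described by the following form of Kronecker's normal form.

For a space $U$ of polynomials, let $U^-=\{u\in U:Xu\in U\}$. A *chain* is a sequence $\pi,X\pi,\dots,X^\alpha\pi$.

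**Lemma 4.** *Every finite-dimensional space $U$ of polynomials over a field has a basis consisting of $\dim U-\dim U^-$ chains.*

**Proof.** If $U\ne0$, then $U^-\ne U$. By induction, $U^-$ has a basis of $n=\dim U^--\dim U^{--}$ chains. Prolong each by one element. The prolonged chains span $U^-+XU^-\subseteq U$. This space has dimension $\dim U^-+n$, because $U^-\cap XU^-=XU^{--}$. Hence their elements are independent. Complete them to a basis of $U$ by chains of length one. □

Let $p>2M$ be prime and $F=\mathbb F_{p^2}$. A *rational function* is a ratio $y=(a:b)$ of coprime $a,b\in F[X]$, with $\deg y=\max(\deg a,\deg b)$. The constant $\infty=(1:0)$ is included. For a map $v:\Xi\to\mathbb P^1(F)$ with $\Xi\subseteq F$, we write

$$Z(y)=\{x\in\Xi:\ y(x)=v(x)\}.$$

For a solution $S$, let $S_p\subseteq\mathbb F_p$ be its set of residues, and let $\kappa_p=M-|S_p|$.

**Lemma 5.** *In time polynomial in $p$ and $\sigma$, one can compute from the moments an integer $0\le\alpha\le r$, sets $B\subseteq\mathbb F_p$ and $\Pi\subseteq F\setminus\mathbb F_p$ with $|\Pi|\le\alpha$, and a map $v$ on $\Xi=(\mathbb F_p\setminus B)\cup\Pi$, such that the following holds for every solution $S$.*

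*We have $B\subseteq S_p$. Put $S'=(S_p\setminus B)\cup\Pi$ and $\gamma=k-\kappa_p-|B|$. If $\gamma>0$, then there is a rational function $y^*$ of degree at most $\alpha$ with*

$$Z(y^*)\subseteq S',\qquad |Z(y^*)|-\deg y^*\ge\alpha+\gamma, \tag{4.1}$$

$$|Z(y)\cap S'|-\deg y\le\alpha\qquad\text{for all }y\ne y^*. \tag{4.2}$$

*In particular, $|Z(y^*)|\ge2\deg y^*+\gamma$ and $|Z(y^*)\cap\mathbb F_p|\ge\gamma$.*

**Proof.** Let $U$ be the reduction of $V\cap\mathbb Z[X]$ modulo $p$. This lattice is the kernel of an integer matrix, so it is computable in polynomial time (Kannan & Bachem, 1979). It is also a direct summand of $\mathbb Z^{M+1}$, so $\dim U=r+1$.

The space $V^-$ is defined by $k+1$ equations on polynomials of degree less than $M$. Hence $\dim V^-\ge r-1$, and reducing $V^-\cap\mathbb Z[X]$ gives $\dim U^-\ge r-1$. By Lemma 4, whose proof is constructive, $U$ has a basis of one or two chains.

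Let $B$ be the set of common zeros of $U$ in $\mathbb F_p$. The reduction $\bar\Lambda$ of $\Lambda_S$ lies in $U$, so $B\subseteq S_p$.

If there is one chain, starting with $\pi$, then $\bar\Lambda=a\pi$ with $\deg a\le r$. Thus $|B|\ge|S_p|-r$ and $\gamma\le0$. We take $\alpha=0$, $\Pi=\emptyset$ and any $v$.

Otherwise, let the chains start with $\pi_1,\pi_2$ and have lengths $\alpha+1\ge\beta+1$. Then $\alpha+\beta=r-1$, and

$$\bar\Lambda=a\pi_1+b\pi_2,\qquad\deg a\le\alpha,\quad\deg b\le\beta .$$

To balance the degrees, choose any $\Pi\subseteq F\setminus\mathbb F_p$ with $\alpha-\beta$ elements, and put $\psi=\prod_{\xi\in\Pi}(X-\xi)$. Define

$$v(x)=(-\pi_2(x):\psi(x)\pi_1(x))\quad(x\in\mathbb F_p\setminus B),\qquad v(\xi)=\infty\quad(\xi\in\Pi).$$

Both $a$ and $b\psi$ have degree at most $\alpha$. For $x\in\Xi$, the vector $(a(x),b(x)\psi(x))$ lies on the line $v(x)$, possibly as its zero vector, if and only if $x\in S'$. Moreover,

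$$|S'|=M-\kappa_p-|B|+\alpha-\beta=2\alpha+1+\gamma .$$

Let $g=\gcd(a,b\psi)$ and $y^*=(a/g:b\psi/g)$. Then $Z(y^*)\subseteq S'$, and every point of $S'\setminus Z(y^*)$ is a zero of $g$. Since $\deg g\le\alpha-\deg y^*$, we obtain (4.1).

If $y=(a_1:b_1)\ne y^*$, then $ab_1-b\psi a_1$ is nonzero, has degree at most $\alpha+\deg y$, and vanishes on $Z(y)\cap S'$. This is (4.2). □

Thus each prime with few collisions offers a large subset of $S_p$, either $B$ or $Z(y^*)\cap\mathbb F_p$. To combine these subsets, fix $0<\lambda\le1/32$ and put

$$\omega=\frac{\log(2H+2)}{\log(2M)},\qquad K=\lceil M\omega/\lambda^2\rceil .$$

Let $\mathcal P$ consist of the $K$ smallest primes greater than $2M$. Its largest element is $p_{\max}=O(K\log K)$ by Chebyshev's estimate. Hence

$$p_{\max}=O(M\lambda^{-3}\log^2H),\qquad\text{and}\quad p_{\max}=O(M\log H)\ \text{ if $\lambda$ is fixed and }M\ge\log H. \tag{4.3}$$

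Two distinct elements of $\{0,\dots,H\}$ are congruent modulo at most $\omega$ primes of $\mathcal P$. For every solution it follows that

$$\sum_{p\in\mathcal P}\kappa_p\le M^2\omega/2\le\lambda^2KM/2. \tag{4.4}$$

We call $p$ *good* for $S$ if $\kappa_p\le\lambda M$. By (4.4), all but $\lambda K/2$ primes are good.

**Lemma 6.** *Let $S$ be a solution and let $A_p\subseteq\mathbb F_p$ for $p\in\mathcal P$. Suppose that $A_p\subseteq S_p$ for all but $\lambda K$ primes, and that the sets with $A_p\subseteq S_p$ have total size at least $4\lambda KM$. Then*

$$T=\{z\in\{0,\dots,H\}:\ z\bmod p\in A_p\text{ for more than }2\lambda K\text{ primes }p\in\mathcal P\} \tag{4.5}$$

*satisfies $T\subseteq S$ and $|T|\ge2\lambda M$.*

**Proof.** A number $z\notin S$ is counted for at most $\lambda K+M\omega\le2\lambda K$ primes. The elements of $S$ are counted at least $4\lambda KM$ times in total. Those outside $T$ contribute at most $2\lambda KM$, and each element of $T$ contributes at most $K$. □

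## 5. Interpolation by rational functions

We now compute a list that contains $y^*$. The backward Taylor substitution and the count of weighted monomials below follow (Brakensiek et al., 2026). The last step follows (Kopparty, 2015).

For rational functions there is an additional difficulty. The $j$-th derivative of $a/b$ has denominator $b^{j+1}$, which would spoil the degree count. We therefore use only differential polynomials in which the excess poles cancel. These are jet differentials on the projective line, in the sense of (Green & Griffiths, 1980).

**Lemma 7.** *Let $1/\lambda\ge32$ be an integer, $p>2M$ a prime, and $v:\Xi\to\mathbb P^1(F)$ with $|\Xi|\le2p$. Let $d$ be an integer with*

$$d^\lambda\ge\frac p{\lambda^2M},\qquad(d+1)^7<p .$$

*Then the rational functions $y$ with $\deg y\le M$ and $|Z(y)|\ge2\deg y+16\lambda M$ can be listed in time $p^{O(d)}$.*

**Proof.** Constants can be tested directly, so we consider nonconstant $y$. With $\eta=\sum_{j=1}^d1/j$, put

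$$m=(d+1)^5,\quad W=\frac{(1+2\lambda)(d+1)m}{\eta},\quad D=\lfloor(2+8\lambda)m\rfloor,\quad I=\lceil8\lambda Mm\rceil-1 .$$

*Step 1: counting monomials.* A monomial $\mu=Y_1^{n_1}\cdots Y_d^{n_d}$ has degree $|\mu|=\sum n_j$ and weight $\sum jn_j$. Let $\mathcal M_W$ be the set of monomials of weight at most $W$, and let $s=d(d+1)/2$.

The unit cubes based at their exponent vectors cover the simplex $\{x\ge0:\sum jx_j\le W\}$. They lie in the corresponding simplex for $W+s$. The first simplex has volume $W^d/d!^2$, and its centroid has coordinate sum $W\eta/(d+1)$. Consequently,

$$\frac{W^d}{d!^2}\le|\mathcal M_W|\le\frac{(W+s)^d}{d!^2},\qquad\sum_{\mu\in\mathcal M_W}|\mu|\le\frac{(W+s)^{d+1}}{d!^2}\,\frac\eta{d+1}.$$

The same bounds hold with $W+m$ in place of $W$. Since $W\ge m$ and $d\ge1/\lambda$, we have $e^{(d+1)s/W}\le1+\lambda/2$. Also $dm/W\le(1-\lambda)(1+\ln d)$. Therefore

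$$\sum_{\mu\in\mathcal M_W}|\mu|\le(1+3\lambda)m\,|\mathcal M_W|,\qquad\frac{|\mathcal M_{W+m}|}{|\mathcal M_W|}\le e^{d(m+s)/W}\le3d^{1-\lambda}. \tag{5.1}$$

*Step 2: differential polynomials with few poles.* Let $\partial$ be the derivation with $\partial Y_j=Y_{j+1}$. The substitution $\iota:Y_j\mapsto\partial^j(1/Y_0)$ is an involution of $F[Y_0^{\pm1},Y_1,\dots,Y_d]$. It preserves the weight, where $Y_0$ has weight 0. Put $G^*=Y_0^D\iota(G)$, so that $G^{**}=G$.

Let $\mathcal A$ be the free $F[Y_0]$-module with basis $\mathcal M_W$, and let $\mathcal G=\mathcal A\cap\mathcal A^*$. The $F[Y_0^{-1}]$-module $\mathcal A^*$ has the basis

$$\mu^*=\pm Y_0^{D-2|\mu|}\mu+(\text{terms with monomials }\mu'\in\mathcal M_W,\ |\mu'|>|\mu|).$$

So $\mathcal G$ is the space of global sections of a vector bundle on $\mathbb P^1$ with a triangular transition matrix. The bundle has rank $|\mathcal M_W|$ and degree $\sum_\mu(D-2|\mu|)$. By the Riemann–Roch theorem, the space of sections has dimension at least the degree plus the rank. With (5.1), this gives

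$$\dim\mathcal G\ge\sum_{\mu\in\mathcal M_W}(D+1-2|\mu|)\ge2\lambda m\,|\mathcal M_W|. \tag{5.2}$$

Elements of $\mathcal A^*$ have degree at most $D$ in $Y_0$, so $\mathcal G$ can be computed by linear algebra.

Write $G[y]=G(y,y',\dots,y^{(d)})$. For $G\in\mathcal G$ and $y=a/b$ in lowest terms,

$$b^DG[y]=a^DG^*[1/y].$$

The left-hand side is regular where $b\ne0$, and the right-hand side where $a\ne0$. Hence this function is a polynomial. One of $y$ and $1/y$ is regular at $X=\infty$, together with all its derivatives. So the polynomial has degree at most $D\deg y$.

*Step 3: interpolation.* We seek $Q=\sum_{i=0}^IX^iG_i\ne0$ with $G_i\in\mathcal G$. At $\xi\in\Xi$ with $v(\xi)\ne\infty$ we require, with new variables $\tau$ and $E$, that

$$Q\Big(\xi+\tau,\ v(\xi)-\sum_{j=1}^d\frac{(-\tau)^j}{j!}Y_j+\tau^{d+1}E,\ Y_1,\dots,Y_d\Big)\equiv0\pmod{\tau^m}. \tag{5.3}$$

If $v(\xi)=\infty$, we impose the same condition on $Q^*=\sum X^iG_i^*$, with the value 0.

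The monomials $\tau^iE^e\mu$ that occur in (5.3) have $i<m$, $e<m/(d+1)$ and $\mu\in\mathcal M_{W+m}$. By (5.1), the number of linear conditions is at most

$$2p\cdot\frac{m^2}{d+1}\cdot3d^{1-\lambda}|\mathcal M_W|\le6\lambda^2Mm^2|\mathcal M_W| .$$

By (5.2), there are at least $16\lambda^2Mm^2|\mathcal M_W|$ unknowns. So $Q$ exists, and it is found in time $p^{O(d)}$.

Let $y(\xi)=v(\xi)\ne\infty$. Expand $y(\xi)$ by Taylor's formula about $\xi+\tau$, which is valid to order $d<p$. This shows that $y(\xi+\tau)$ equals the second argument in (5.3), with $Y_j=y^{(j)}(\xi+\tau)$ and a power series $E$. If $y(\xi)=v(\xi)=\infty$, the same applies to $1/y$.

Hence the polynomial $b^DQ[y]=a^DQ^*[1/y]$ vanishes to order $m$ on $Z(y)$. Its degree is at most

$$I+D\deg y<m(2\deg y+16\lambda M).$$

Thus $Q[y]=0$ for every nonconstant function to be listed.

*Step 4: solving $Q[y]=0$.* Let $Q_0=Q$, and let $Q_{i+1}$ be the partial derivative of $Q_i$ with respect to the highest variable $Y_j$ occurring in it. The total degree in the $Y_j$ is at most $D+W<p$. So the sequence ends, after at most $D+W$ steps, with a nonzero polynomial in $X$ alone.

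Consequently $Q_i[y]=0\ne Q_{i+1}[y]$ for some $i$. Let $Y_j$ be the highest variable in $Q_i$. The numerator of $Q_{i+1}[y]$ has degree at most $I+(D+2W)M<p^2-M$. So there is an $x_0\in F$ at which $y$ is regular and $Q_{i+1}[y]$ is nonzero.

Write $y=\sum_ly_l(X-x_0)^l$. For $l\ge1$, the coefficient of $(X-x_0)^l$ in $Q_i[y]$ is

$$Q_{i+1}[y](x_0)\,\frac{(j+l)!}{l!}\,y_{j+l}+(\text{an expression in }y_0,\dots,y_{j+l-1}).$$

Since $2M<p$, the choice of $i,x_0,y_0,\dots,y_j$ determines $y_0,\dots,y_{2M}$. These determine $y$ by Padé approximation. We try all $p^{O(d)}$ choices and test the results. □

## 6. Reconstruction scheme for fewer than 2M values

It remains to identify $y^*$ in the list of each prime. Trying all combinations would take exponential time. By (4.1) and (4.2), however, $y^*$ maximizes $|Z(y)\cap S'|-\deg y$ with a margin of $\gamma$. One short sample from $S$ estimates this quantity for all primes at once, and we can afford to try all samples.

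We may assume that $1/\varepsilon$ is an integer. Put $\lambda=\varepsilon/32$, define $\mathcal P$ as in Section 4, and let $d=\lceil(p_{\max}/(\lambda^2M))^{1/\lambda}\rceil$.

**Algorithm for listing all solutions**

Input: $M$, $H$, $\varepsilon$ and $b_0,\dots,b_{M+k-1}$, where $k\ge\varepsilon M$.

1. If $k\ge M$, use Lemma 1(ii), check the candidate and stop. If $\dim V\ne M-k+1$, return the empty list. If $2M<(d+1)^7$, test all $M$-element sets and stop.

2. For each $p\in\mathcal P$, compute $B_p,\Pi_p,v_p$ by Lemma 5, and the list $\mathcal L_p$ of Lemma 7. Put $J=\lceil\lambda^{-2}\ln(2+2\sum_p|\mathcal L_p|)\rceil$.

3. For each $(u_1,\dots,u_J)\in\{0,\dots,H\}^J$, carry out steps 4 and 5.

4. If $|B_p|\ge k/4$, put $A_p=B_p$. Otherwise put $A_p=Z(y)\cap\mathbb F_p$, where $y\in\mathcal L_p$ maximizes
$$\frac MJ\,\#\{i:\ u_i\bmod p\in Z(y)\}+|Z(y)\cap\Pi_p|-\deg y, \tag{6.1}$$
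or $A_p=\emptyset$ if $\mathcal L_p$ is empty. Form $T$ by (4.5).

5. If $2\lambda M\le|T|\le M$, apply the algorithm to the moments of Lemma 1(iii), with $M-|T|$ terms. For each set returned, keep its union with $T$ if that union is a solution.

Output: all solutions $S$.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $L\ge(1+\varepsilon)M$. Given $M$, $N$ and rational values $f^{(i)}(1)$, $i<L$, all matching expansions (1.1) can be listed deterministically in time*

$$N^{(\varepsilon^{-1}\log N)^{C/\varepsilon}}\,\sigma^{O(1)} .$$

*The same holds for the moment problem on $\{0,\dots,H\}$, with $H$ in place of $N$.*

**Proof.** Let $S$ be a solution, and suppose that the algorithm passes step 1. Then Lemma 7 applies to every $p\in\mathcal P$.

Draw $u_1,\dots,u_J$ independently and uniformly from $S$. For each $p$ and each $y\in\mathcal L_p$, the first term of (6.1) estimates $\#\{z\in S:z\bmod p\in Z(y)\}$. By Hoeffding's inequality, the error exceeds $\lambda M$ with probability at most $2e^{-2\lambda^2J}$. By the choice of $J$, some sequence has all errors at most $\lambda M$. We follow the algorithm for this sequence.

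Let $p$ be good. We claim that $A_p\subseteq S_p$ and $|A_p|\ge k/4$. This is clear if $|B_p|\ge k/4$. Otherwise

$$\gamma\ge k-\lambda M-k/4\ge k/2\ge16\lambda M,$$

so $y^*\in\mathcal L_p$. The score (6.1) differs from $|Z(y)\cap S'|-\deg y$ by at most $\lambda M+\kappa_p\le2\lambda M$. By (4.1) and (4.2), its only maximizer is $y^*$, and the claim follows from Lemma 5.

The good primes give a total size of at least $(K/2)(k/4)\ge4\lambda KM$. Lemma 6 yields $T\subseteq S$ and $|T|\ge2\lambda M$. Since $k$ is unchanged in step 5, its hypothesis $k\geq\varepsilon M$ persists. By Lemma 1(iii) and induction on $M$, the algorithm finds $S$.

A call that reaches step 5 has more than $k$ terms and removes at least $\varepsilon k/16$ of them. Hence the recursion has depth at most $16/\varepsilon^2+1$. The bit length of the moments stays polynomial in $\sigma$ and $H$. By (4.3), in every call both $(d+1)^7$ and $J=O(\lambda^{-2}d\log p_{\max})$ are at most $(\varepsilon^{-1}\log H)^{O(1/\varepsilon)}$. This bounds the exhaustive search in step 1, the time $p^{O(d)}$ in step 2 and the branching factor $(H+1)^J$. For (1.1), take $H=N^2$. □

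For a smaller saving, derivatives are not needed in the interpolation, and a sample of length one suffices.

**Theorem 9.** *There is an absolute constant $c>0$ such that, for $L\ge2M-cM/\log N$, all expansions (1.1) matching $L$ rational values $f^{(i)}(1)$, $i<L$, can be listed deterministically in time polynomial in $N$ and $\sigma$. The same holds for the moment problem, with $H$ in place of $N$.*

**Proof.** By Lemma 1, we may assume that $1\le r\le cM/\log H$ and $\dim V=r+1$. Take $\lambda=1/200$. By (4.3), $D=\lceil16p_{\max}/M\rceil$ is $O(\log H)$. We choose $c$ so small that $4rD\le\lambda^2M$.

For $p\in\mathcal P$, let $\mathcal L_p$ now consist of all $y$ with $\deg y\le r$ and $|Z(y)|\ge M/3$. We compute it as in (Sudan, 1997). By counting coefficients, there is a nonzero $Q(X;Y_0,Y_1)$ that vanishes at all points $(x;v_p(x))$, has degree at most $M/8$ in $X$, and is homogeneous of degree $D$ in $Y_0,Y_1$. For $(a:b)\in\mathcal L_p$, the polynomial $Q(X;a,b)$ has degree at most $M/8+rD<M/3$, so it is zero. Hence $bY_0-aY_1$ divides $Q$. Thus $|\mathcal L_p|\le D$, and factorization finds $\mathcal L_p$ in time polynomial in $p$ and $D$ (Lenstra, 1985).

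Let $u\in\{0,\dots,H\}$. If $|B_p|\ge M/2$, put $A_p=B_p$. Otherwise put $A_p=Z(y)\cap\mathbb F_p$ for the first $y\in\mathcal L_p$ with $u\bmod p\in Z(y)$, or $A_p=\emptyset$ if there is none.

Fix a solution $S$ and draw $u$ uniformly from $S$. Let $p$ be good with $|B_p|<M/2$. Then $\gamma\ge M/3$, so $y^*\in\mathcal L_p$. By (4.2), the sets $Z(y)$ of the other members of $\mathcal L_p$ together contain at most $2rD$ elements of $S_p$. It follows that

- $A_p\not\subseteq S_p$ has probability at most $(2rD+\kappa_p)/M$;
- $y^*$ is selected with probability at least $1/3-2rD/M\ge1/4$.

By (4.4), the expected number of good primes with $A_p\not\subseteq S_p$ is at most $\lambda^2K$. This number exceeds $\lambda K/2$ with probability at most $1/100$. The total size of the sets $A_p\subseteq S_p$ is at most $KM$ and has expectation at least $(K/2)(M/12)$. So it is at least $KM/48>4\lambda KM$ with probability at least $1/48$.

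Therefore some $u$ satisfies both hypotheses of Lemma 6, and gives $T\subseteq S$ with $|T|\ge M/100\ge r$. At most $k$ terms remain, and Lemma 1(iii) and (ii) find them. We try all $H+1$ values of $u$ and check each candidate. □

## 7. An example and remarks

For $M=2$, the data (3.2), multiplied by $128n^2$, read

$$f(1)=-128,\qquad f'(1)=16,\qquad f''(1)=n^2-9 .$$

The matching two-term expansions correspond to the factorizations $n=(2e_1+1)(2e_2+1)$ with $e_1<e_2\le N$. For $n=35$ and $N=16$, the only one is $f=(400P_3-784P_2)/3$.

More generally, let $n$ be a product of two distinct odd primes, and let $N=(n-3)/2$. Then the matching expansion is unique and reveals both primes. An algorithm for $2M-1$ values with time polynomial in $\sigma$ and $\log N$ would thus factor these integers in polynomial time.

**Remark 10.** Lists are unavoidable for $L<2M\le N+1$. By (3.1), there is an expansion with $2M$ terms whose first $2M-1$ values vanish, and it is the difference of two expansions with $M$ terms. On the other hand, for $L\ge M+1$ any $M+1$ moment vectors are independent. So for fixed indices, the list consists of $f$ alone unless $(c_1,\dots,c_M)$ lies in one of finitely many hyperplanes.

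**Remark 11.** Sections 4 to 6 use only that the nodes are integers of bounded size. Theorems 8 and 9 therefore also hold for derivatives at 1 in the monomial basis, and for derivatives at 0 in the Laguerre basis. In both cases the node is the index itself.

**Remark 12.** The algorithms need exact data, and their constants are far too large for practical use. We do not know whether $(1+\varepsilon)M$ values suffice in polynomial time. The least excess $L-M$ that allows quasi-polynomial listing also remains open. For $N=M^2$ and large $M$, Theorems 2 and 8 place it above $\sqrt M/4$ and below $\varepsilon M$, for every fixed $\varepsilon>0$.

## References

J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K.Z. Zheng, Algorithmic list decoding of Reed–Solomon codes up to capacity, arXiv:2609.08005, 2026.

P.X. Gallagher, A larger sieve, Acta Arith. **18** (1971), 77–81.

V. Gandikota, B. Ghazi, and E. Grigorescu, NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem, SIAM J. Comput. **47** (2018), 1547–1584.

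M.R. Garey and D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

S. Garg and É. Schost, Interpolation of polynomials given by straight-line programs, Theoret. Comput. Sci. **410** (2009), 2659–2662.

M. Green and P. Griffiths, Two applications of algebraic geometry to entire holomorphic mappings. In The Chern Symposium 1979, Springer, New York, 1980, pp. 41–74.

V. Guruswami and M. Sudan, Improved decoding of Reed–Solomon and algebraic-geometry codes, IEEE Trans. Inf. Theory **45** (1999), 1757–1767.

V. Guruswami and A. Vardy, Maximum-likelihood decoding of Reed–Solomon codes is NP-hard, IEEE Trans. Inf. Theory **51** (2005), 2249–2256.

M.N. Huxley, On the difference between consecutive primes, Invent. Math. **15** (1972), 164–170.

F.G. Jeronimo, Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes, arXiv:2609.05870, 2026.

R. Kannan and A. Bachem, Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix, SIAM J. Comput. **8** (1979), 499–507.

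S. Kopparty, List-decoding multiplicity codes, Theory Comput. **11** (2015), 149–182.

S. Kopparty, N. Ron-Zewi, S. Saraf, and M. Wootters, Improved list decoding of folded Reed–Solomon and multiplicity codes, SIAM J. Comput. **52** (2023), 794–840.

A.K. Lenstra, Factoring multivariate polynomials over finite fields, J. Comput. System Sci. **30** (1985), 235–248.

T. Peter and G. Plonka, A generalized Prony method for reconstruction of sparse sums of eigenfunctions of linear operators, Inverse Problems **29** (2013), 025001.

T. Peter, G. Plonka, and D. Roşca, Representation of sparse Legendre expansions, J. Symb. Comput. **50** (2013), 159–169.

K. Stampfer and G. Plonka, The generalized operator based Prony method, Constr. Approx. **52** (2020), 247–282.

M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound, J. Complexity **13** (1997), 180–193.

D. Wan and J. Zhang, NP-hardness of bounded distance decoding for Reed–Solomon codes, arXiv:2609.29120, 2026.

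T. Werther, Sparse interpolation from multiple derivatives, Technical Report TR-93-036, ICSI, Berkeley, 1993.

E.M. Wright, On Tarry's problem (I), Quart. J. Math. **6** (1935), 261–267.

Y. Wu, New list decoding algorithms for Reed–Solomon and BCH codes, IEEE Trans. Inf. Theory **54** (2008), 3611–3630.
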